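# Jeffreys' prior as a Hausdorff measure for regular families: a short proof by comparison with quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{P_\vartheta\}$ be a dominated family of distinct probability measures with densities $f_\vartheta$, indexed by an open subset of $\mathbb R^k$. We give a short proof of Doster's theorem that Jeffreys' prior is a constant multiple of two Hausdorff measures. The first is the $k$-dimensional measure for the Hellinger distance, provided $\sqrt{f_\vartheta}$ is locally Lipschitz in $L^2$. The second is the $\frac k2$-dimensional measure for the Kullback-Leibler distance, provided $\sqrt{f_\vartheta}$ is $C^2$ in $L^2$ and each map $\vartheta'\mapsto f_\vartheta\ln(f_{\vartheta'}/f_\vartheta)$ is $C^2$ in $L^1$. The Fisher information may be singular. Both statements follow by bounding one Radon-Nikodym density from above and below by means of constant quadratic forms. No area formula is quoted.

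**Keywords:** Jeffreys' prior, Hausdorff measure, Hellinger distance, Kullback-Leibler distance, Radon-Nikodym theorem

**AMS classification numbers:** 28A78, 28A75, 62F15

## 1 Introduction

Let $P_\vartheta$, $\vartheta\in\Theta\subset\mathbb R^k$, be pairwise different probability measures on $(\Omega,\mathcal A)$, with densities $f_\vartheta$ relative to a $\sigma$-finite measure $\mu$. The Hellinger and Kullback-Leibler distances are

$$d(\vartheta,\vartheta'):=\big\|\sqrt{f_\vartheta}-\sqrt{f_{\vartheta'}}\big\|_{L^2(\mu)},\qquad \mathcal K(\vartheta,\vartheta'):=\int f_\vartheta\ln\frac{f_\vartheta}{f_{\vartheta'}}\,d\mu .$$

Jeffreys' prior [7, Section 3.10] has Lebesgue density $\sqrt{\det I(\vartheta)}$, where $I$ is the Fisher information. Doster [2, Theorem 3.3] showed that, under regularity conditions given in Section 3, each of the two distances produces this prior as a Hausdorff measure, up to a constant. A related construction for the Fisher distance is studied in [9].

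For $d$, Doster quotes Kirchheim's area formula [8, Theorem 7], which holds for Lipschitz maps into any metric space. The usual proof of an area formula cuts the nonsingular set into pieces on which the map is almost an isometry for a fixed norm, sums the errors, and treats the singular set by another argument (cf. [6, 3.2.2–3.2.5], [5, Section 3.3], [8]). The recent exposition [4] also follows Kirchheim's argument. For $\mathcal K$, Doster proves a further area formula by Vitali's covering theorem. He then needs a locally uniform expansion of $\mathcal K$ and, where $\det I=0$, a volume estimate for degenerate seminorms and a compactness argument.

We replace all of this by one observation. On a set where a generalized distance lies below a fixed quadratic form, the density of its Hausdorff measure lies below the constant density belonging to that form. The same holds with "above". Letting the form run through the rational ones determines the density (Proposition 2.1). The upper comparison does not depend on the rank, so it also disposes of the singular set. No covering theorem, disjoint decomposition or summation of errors occurs. Moreover, the distance has to be expanded only with its first argument fixed, and for $\mathcal K$ this takes a few lines (Proposition 3.1).

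Several ideas are borrowed. Countable families of sets on which a pointwise estimate becomes uniform come from Federer [6, 3.2.2] and Kirchheim [8]. The Jacobian is viewed as the density of a pulled-back measure by Magnani [10], and area formulas under pointwise Lipschitz conditions appear in Duda [3]. Expanding the log-likelihood in terms of root densities is Le Cam's device (cf. [13, Theorem 7.2]). Our contribution is the shorter argument obtained by keeping the two one-sided comparisons apart and applying them to the density.

## 2 Hausdorff measures of infinitesimally quadratic distances

Let $X$ be a set, $g:X\times X\to[0,\infty]$ any map and $\alpha>0$. Write $\operatorname{diam}_gA$ for the supremum of $g$ on $A\times A$, with $\operatorname{diam}_g\emptyset=0$. As in [2], the $\alpha$-dimensional Hausdorff measure for $g$ is the outer measure

$$\mathcal H^{\alpha,g}(A):=\sup_{\delta>0}\ \inf\Big\{\sum_{i=1}^\infty(\operatorname{diam}_gA_i)^\alpha\ \Big|\ A\subset\bigcup_{i=1}^\infty A_i,\ \operatorname{diam}_gA_i\le\delta\Big\},$$

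where $\inf\emptyset=\infty$. Clearly $\mathcal H^{k,g}=\mathcal H^{k/2,g^2}$. Since the covering sets may be intersected with $A$,

$$g\le g'\ \text{ on }A\times A\quad\Longrightarrow\quad\mathcal H^{\alpha,g}(A)\le\mathcal H^{\alpha,g'}(A).\tag{1}$$

Let $\lambda^k$ be Lebesgue measure and $\omega_k$ the volume of the Euclidean unit ball. Besides the Radon-Nikodym theorem, this section uses two textbook facts.

- If an outer measure on a metric space is additive on any two sets at positive distance, then all closed sets are measurable (Carathéodory's criterion, [12, Theorem 19]).
- The $k$-dimensional Hausdorff measure for the Euclidean metric of $\mathbb R^k$ is $\frac{2^k}{\omega_k}\lambda^k$ [5, Section 2.2].

All matrices below are symmetric and positive semidefinite. We put

$$Q[h]:=\langle Qh,h\rangle,\qquad J(Q):=\frac{2^k}{\omega_k}\sqrt{\det Q},$$

and write $Q<Q'$ if $Q'-Q$ is positive definite. For $Q>0$ and $q(x,y):=Q[y-x]=|Q^{1/2}y-Q^{1/2}x|^2$, the second fact gives

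$$\mathcal H^{k/2,q}(A)=\frac{2^k}{\omega_k}\lambda^k(Q^{1/2}A)=J(Q)\,\lambda^k(A)\qquad\text{for Borel sets }A.\tag{2}$$

**Proposition 2.1** *Let $\Theta\subset\mathbb R^k$ be open and let $g:\Theta\times\Theta\to[0,\infty)$ satisfy the following conditions.*

*(i) $g(x,y)$ is Borel in $x$ and continuous in $y$, and $g\ge\rho^2$ for some metric $\rho$ on $\Theta$ that is continuous for the Euclidean topology.*

*(ii) For every $x$, $g(x,x+h)=O(|h|^2)$ as $h\to0$.*

*(iii) For $\lambda^k$-almost every $x$ there is a matrix $G(x)$ with $g(x,x+h)=G(x)[h]+o(|h|^2)$ as $h\to0$.*

*Then every Borel set $E\subset\Theta$ is $\mathcal H^{k/2,g}$-measurable, and*

$$\mathcal H^{k/2,g}(E)=\int_EJ(G(x))\,\lambda^k(dx).$$

**Proof:** Put $\nu:=\mathcal H^{k/2,g}$. If two sets have $\rho$-distance $\eta>0$, no set of $g$-diameter less than $\eta^2$ meets both, so $\nu$ is additive on them. Hence $\rho$-closed sets are $\nu$-measurable. Compact subsets of $\Theta$ are $\rho$-compact, and they generate the Borel $\sigma$-algebra. Thus $\nu$ is a measure on the Borel sets.

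Let $Q>0$ be a matrix with rational entries, and let $B\subset\Theta$ be an open ball with rational centre and radius. For each of these countably many pairs define

$$\begin{aligned}
S^+(Q,B)&:=\{x\in B\mid g(x,y)\le Q[y-x]\ \text{ for all }y\in B\},\\
S^-(Q,B)&:=\{x\in B\mid g(x,y)\ge Q[y-x]\ \text{ for all }y\in B\}.
\end{aligned}$$

These are Borel sets by (i), as it suffices to test rational $y$. By (1) and (2), Borel sets $A$ satisfy

$$\begin{aligned}
\nu(A)&\le J(Q)\lambda^k(A)&&\text{if }A\subset S^+(Q,B),\\
\nu(A)&\ge J(Q)\lambda^k(A)&&\text{if }A\subset S^-(Q,B).
\end{aligned}\tag{3}$$

By (ii) the sets $S^+(Q,B)$ cover $\Theta$: given $x$, take for $Q$ a large multiple of the identity and for $B$ a small ball containing $x$. So the first line of (3) shows that $\nu$ is $\sigma$-finite and absolutely continuous with respect to $\lambda^k$. Let $p$ be its density. By (3), outside a single null set we have, for all pairs $(Q,B)$,

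$$p\le J(Q)\ \text{ on }S^+(Q,B),\qquad p\ge J(Q)\ \text{ on }S^-(Q,B).$$

Fix a point $x$ outside this null set at which the expansion (iii) holds. If $Q>G(x)$ is rational, then $x\in S^+(Q,B)$ for a small enough ball $B\ni x$, so $p(x)\le J(Q)$. Such matrices $Q$ come arbitrarily close to $G(x)$, and therefore

$$0\le p(x)\le J(G(x)).$$

If $\det G(x)=0$, this already says $p(x)=J(G(x))$. Otherwise $G(x)$ is also a limit of rational matrices $Q$ with $0<Q<G(x)$. For each of them $x\in S^-(Q,B)$ for a small enough ball $B\ni x$, so $p(x)\ge J(Q)$. Again $p(x)=J(G(x))$. ∎

## 3 Application to the Hellinger and Kullback-Leibler distances

We return to the family of Section 1 and put $\Phi(\vartheta):=\sqrt{f_\vartheta}\in L^2(\mu)$. The map $\Phi$ is injective, so $d$ is a metric. Where $\Phi$ is Fréchet differentiable, the Fisher information matrix is defined by $I(\vartheta)[h]:=4\|D\Phi(\vartheta)h\|_{L^2}^2$. At such a point,

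$$d(\vartheta,\vartheta+h)^2=\|D\Phi(\vartheta)h+o(|h|)\|_{L^2}^2=\tfrac14I(\vartheta)[h]+o(|h|^2).\tag{4}$$

The two sets of regularity conditions are as follows.

**C1:** $\Theta$ is open and $\Phi:\Theta\to L^2(\mu)$ is locally Lipschitz.

**C2:** $\Theta$ is open and $\Phi:\Theta\to L^2(\mu)$ is of class $C^2$. For every $\vartheta$, the formula $\Psi_\vartheta(\vartheta'):=f_\vartheta\ln(f_{\vartheta'}/f_\vartheta)$, read as $0$ where $f_\vartheta=0$, defines a $C^2$ map $\Psi_\vartheta:\Theta\to L^1(\mu)$.

**Remark:** Condition C1 is that of [2]. Condition C2 in [2] asks in addition that $D^2\Psi_\vartheta(\vartheta')$ be continuous in the pair $(\vartheta,\vartheta')$, which we do not need.

Under C1 we rely, as does [2], on Rademacher's theorem in order that $I$ be defined almost everywhere. It states that a locally Lipschitz map from an open subset of $\mathbb R^k$ into a Hilbert space is Fréchet differentiable $\lambda^k$-almost everywhere (cf. [1, Chapter 6], [11]; for such maps Gâteaux and Fréchet differentiability coincide).

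The next proposition supplies the hypotheses of Proposition 2.1 for $\mathcal K$.

**Proposition 3.1** *Assume* C2. *Then $\mathcal K$ is finite, lower semicontinuous in its first argument and continuous in its second. Furthermore $\mathcal K\ge d^2$, and for every $\vartheta\in\Theta$*

$$\mathcal K(\vartheta,\vartheta+h)=\tfrac12I(\vartheta)[h]+o(|h|^2)\qquad\text{as }h\to0.$$

**Proof:** Each $\Psi_\vartheta(\vartheta')$ is finite $\mu$-a.e., so the sets $\{f_\vartheta>0\}$ agree up to null sets. Replacing $\Omega$ by one of them, we may assume that every density is positive a.e.

The function $\mathcal K(\vartheta,\cdot)=-\int\Psi_\vartheta(\cdot)\,d\mu$ is finite and continuous. If $\vartheta_n\to\vartheta$, every subsequence has a further subsequence along which $f_{\vartheta_n}\to f_\vartheta$ a.e. Since $f_{\vartheta_n}\ln(f_{\vartheta_n}/f_{\vartheta'})\ge-f_{\vartheta'}$, Fatou's lemma gives lower semicontinuity in the first argument.

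Now fix $\vartheta$. Put $u:=\Phi(\vartheta)$ and, for $\vartheta+h\in\Theta$, put $s_h:=(\Phi(\vartheta+h)-u)/u$ and

$$R(h):=2u\big(\Phi(\vartheta+h)-u\big)-\Psi_\vartheta(\vartheta+h)=2u^2\big(s_h-\ln(1+s_h)\big)\ \ge0 .$$

Both $u$ and $\Phi(\vartheta+h)$ are unit vectors in $L^2(\mu)$, so

$$\int R(h)\,d\mu=\mathcal K(\vartheta,\vartheta+h)-d(\vartheta,\vartheta+h)^2.\tag{5}$$

In particular $\mathcal K\ge d^2$.

Multiplication by $u$ is a bounded operator from $L^2(\mu)$ to $L^1(\mu)$, so $R$ is a $C^2$ map into $L^1(\mu)$. From $R\ge0=R(0)$ we get $DR(0)h\ge0$ for all $h$, hence $DR(0)=0$. Taylor's formula therefore reads

$$R(h)=T(h)+o(|h|^2)\ \text{ in }L^1(\mu),\qquad T(h):=\tfrac12D^2R(0)(h,h).$$

To identify $T(h)$, fix $h$ and let $t\downarrow0$. Then $R(th)/t^2\to T(h)$ in $L^1(\mu)$ and $us_{th}/t\to D\Phi(\vartheta)h$ in $L^2(\mu)$. Along a suitable sequence both limits hold a.e., and then also $s_{th}\to0$ a.e. Because $2(s-\ln(1+s))=s^2(1+o(1))$ as $s\to0$, we obtain $T(h)=(D\Phi(\vartheta)h)^2$. Consequently

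$$\int R(h)\,d\mu=\tfrac14I(\vartheta)[h]+o(|h|^2),$$

and the expansion of $\mathcal K$ follows from (4) and (5). ∎

We can now prove Doster's theorem.

**Theorem 3.2** *Let $E\subset\Theta$ be a Borel set.*

*(a) Under* C1,
$$\mathcal H^{k,d}(E)=\frac1{\omega_k}\int_E\sqrt{\det I(\vartheta)}\ \lambda^k(d\vartheta).$$

*(b) Under* C2,
$$\mathcal H^{k/2,\mathcal K}(E)=\frac{2^{k/2}}{\omega_k}\int_E\sqrt{\det I(\vartheta)}\ \lambda^k(d\vartheta).$$

(In [2] these integrals are printed with $d\mu$, but Lebesgue measure on $\Theta$ is meant.)

**Proof:** In both cases $d$ is a continuous metric, and we apply Proposition 2.1 with $\rho=d$.

(a) Take $g=d^2$. Condition (i) is clear and (ii) follows from the Lipschitz property. By Rademacher's theorem and (4), condition (iii) holds with $G=\frac14I$. It remains to note that $\mathcal H^{k,d}=\mathcal H^{k/2,d^2}$ and $J(\frac14I)=\omega_k^{-1}\sqrt{\det I}$.

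(b) Take $g=\mathcal K$. Proposition 3.1 gives (i), (ii) and (iii) with $G=\frac12I$, and $J(\frac12I)=2^{k/2}\omega_k^{-1}\sqrt{\det I}$. ∎
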